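# Sharp Worst-Case Exponents for the Size of ReLU Networks in Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large must a ReLU network be to replace a linear model predictive control (MPC) policy? For accuracy $\delta$ and $n_x$ states, Li and You showed that width $O(N)$ and depth $O(L)$ suffice when $N^2L^2\log(N+2)\gtrsim\delta^{-n_x}$, however many constraints there are. We determine the best exponent in bounds of this kind. Fix a stabilizable and detectable linear-quadratic model with $n_u$ inputs, bounds on the radii of the convex constraint sets, Lyapunov constants and a feasibility margin. The exponent can then be taken to be $\max\{n_x,n_u\}-1$. With standard terminal conditions and a long enough horizon it can be taken to be $n_u-1$. For small $\delta$, our networks satisfy the constraints exactly and make the origin exponentially stable. Lower bounds show that both exponents are optimal in the worst case when $n_u\le n_x$, and that $n_x$ cannot be lowered when $n_u>n_x$. The constants are independent of the horizon and the number of constraints, but they are not explicit, and the weights are unrestricted real numbers.

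## I. Introduction

MPC solves a constrained optimization problem at every sampling instant. For linear plants with quadratic costs and polytopic constraints, the solution is piecewise affine and can be stored in advance [2], but the number of pieces can be very large. A ReLU neural network (NN) is a common substitute, so one would like to know how large it has to be.

Existing answers are of three kinds. Exact representations have size bounds that depend on the number of affine pieces [3], [4]. Unrolled first-order methods converge geometrically in the depth, but each layer must implement the constraints, which is easy for boxes [4]. Verification methods certify a given network without bounding its size beforehand [5].

Li and You [1] obtained a bound in which neither the pieces nor the constraints are counted. They project the policy onto a tightened input set and apply the approximation theorem of Shen, Yang and Zhang [6]. Their Theorem 1 gives width $O(N)$ and depth $O(L)$ whenever

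$$N^2L^2\log(N+2)\gtrsim (L_u/\delta)^{n_x},\tag{1}$$

where $L_u$ is the Lipschitz constant of the policy. The closed loop respects the constraints and approaches a set of radius $O(\delta)$. Their Theorem 2 reaches smaller target sets at polylogarithmic cost by placing nonlinear scaling maps around the network. To our knowledge, (1) is the best available bound that is uniform in the number of constraints.

The exponent in (1) is optimal for general Lipschitz functions. However, once the model is fixed, an MPC policy is determined by a few convex sets. Knowing these sets to accuracy $\delta^2$ determines the policy to accuracy of order $\delta$, and a convex body in $\mathbb R^d$ can be described to accuracy $\delta^2$ by $O(\delta^{-(d-1)})$ bits [7], [8]. The difficulty is that a network of optimal size can read only a small part of this description on any one input. We therefore solve the MPC problem with a bounded number of table lookups. Our contributions are as follows.

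- **Smaller exponents.** For the class of problems in Section II, Theorem 1 replaces $n_x$ in (1) by $\max\{n_x,n_u\}-1$, and by $n_u-1$ for standard designs with a long horizon. It covers every trade-off between width and depth, allows non-polytopic sets, and does not involve $L_u$.
- **Stronger closed-loop guarantees.** For small $\delta$, a plain ReLU network drives the state exponentially to the origin. For standard designs, its infinite-horizon cost is at most $1+\delta^2$ times the optimal MPC cost.
- **Matching lower bounds.** Theorem 2 shows that the new exponents are optimal in the worst case if $n_u\le n_x$. If $n_u>n_x$, the exponent of Li and You is optimal.

The construction builds on several known ideas. Covering a convex body by local ellipsoids, walking through the cover and attaching a finer description to each cell come from approximate polytope membership [9]–[11]. We store tables by bit extraction [6], [12], [13] and pack intermediate bits into one neuron as in [14]. Shifted grids and the gating of bits by a real weight appear in [13], [15]. Horizon truncation follows [16], convex interpolation of feasible inputs is used in [17], and rounding by a large simplex goes back to [18].

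Section II states the problems. Sections III and IV give the upper and lower bounds, and Section V concludes. All proofs are in the Appendix.

**Notation.** $\mathcal B(r)$ is the closed Euclidean ball of radius $r$ about the origin, $\|x\|_Q^2=x^\top Qx$, $\Pi_{\mathcal S}$ is the Euclidean projection onto $\mathcal S$, and $a_+=\max\{a,0\}$. A C-set is a compact convex set with the origin in its interior.

## II. Problem Formulation

### A. A class of constrained linear-quadratic MPC problems

Consider $x_{k+1}=Ax_k+Bu_k$ with stage cost $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$. For a horizon $n_p$ and C-sets $\mathcal X,\mathcal U,\mathcal X_f$, let

$$v(x)=\min\Big\{\|x_{n_p}\|_P^2+\sum_{k<n_p}\ell(x_k,u_k):\ x_0=x,\ x_k\in\mathcal X,\ u_k\in\mathcal U\ (k<n_p),\ x_{n_p}\in\mathcal X_f\Big\}.\tag{2}$$

The feasible set is $\mathcal F=\{v<\infty\}$, and $u_{\rm mpc}(x)$ is the first optimal input. As in [1], we work on a sublevel set $\mathcal X_{\rm inv}=\{v\le\gamma\}$ with $\gamma>0$.

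Fix *data* $\mathcal D=(A,B,P,Q,R,\rho,\bar\rho,\theta,c_1,c_2,c_3)$. Here $P,Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, $(A,Q)$ is detectable, the scalars are positive and $\theta<1$. A problem $(n_p,\mathcal X,\mathcal U,\mathcal X_f,\gamma)$ is *admissible* if:

- **(A1)** each of $\mathcal X,\mathcal U,\mathcal X_f$ contains $\mathcal B(\rho)$ and lies in $\mathcal B(\bar\rho)$;
- **(A2)** $\mathcal X_{\rm inv}\subseteq(1-\theta)\mathcal F$;
- **(A3)** on $\mathcal X_{\rm inv}$, $c_1\|x\|^2\le v(x)\le c_2\|x\|^2$ and $v(Ax+Bu_{\rm mpc}(x))\le v(x)-c_3\|x\|^2$.

Condition (A3) is the stability hypothesis of [1]. Condition (A2) quantifies the requirement in [1] that $\mathcal X_{\rm inv}$ lie in the interior of $\mathcal F$. Thus every problem of [1] with a stabilizable and detectable model is admissible for some $\mathcal D$.

A problem is *standard* if $\mathcal X_f\subseteq\mathcal X$ and every $x\in\mathcal X_f$ admits $u\in\mathcal U$ with

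$$Ax+Bu\in\mathcal X_f,\qquad \ell(x,u)+\|Ax+Bu\|_P^2\le\|x\|_P^2 .$$

Appending such inputs shows that, for a standard problem, $v$ is at most the optimal cost for any shorter horizon.

### B. The ReLU NN-based policy

A ReLU network $u_{\rm nn}$ alternates affine maps, with arbitrary real coefficients, and the componentwise map $a\mapsto a_+$. Its depth is the number of affine maps, and its width is the size of its largest hidden layer. The closed loop is $x_{k+1}=Ax_k+Bu_{\rm nn}(x_k)$.

### C. Objective of this work

**Problem 1 (Sufficient complexity).** Find widths and depths, uniform over the admissible problems, for which some network satisfies

$$u_{\rm nn}(x)\in\mathcal U,\qquad \|u_{\rm nn}(x)-u_{\rm mpc}(x)\|\le\delta\min\{1,\|x\|\},\qquad Ax+Bu_{\rm nn}(x)\in\mathcal X_{\rm inv}\tag{3}$$

on $\mathcal X_{\rm inv}$ and makes the origin exponentially stable.

**Problem 2 (Necessary complexity).** Find the size needed in the worst case for uniform error $\delta$ alone.

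Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on $\mathcal D$.

## III. Sufficient Network Complexity for Problem 1

The solution has three steps.

- **Reduction.** We replace (2) by a convex program of bounded dimension.
- **Optimization by lookups.** We solve that program with a shallow Boolean circuit that reads a table a bounded number of times.
- **Realization.** We turn the circuit into a ReLU network of the prescribed shape.

### A. Reduction to a program of bounded dimension

Let $T=T(\mathcal D)$ be the integer defined in (9) below. For an admissible problem, put

$$\kappa=\begin{cases}n_u-1&\text{if the problem is standard and }n_p>T,\\ \max\{n_x,n_u\}-1&\text{otherwise.}\end{cases}\tag{4}$$

We use programs with objective $f(z)=z^\top Hz$, $H\succ0$, of the form

$$f^*(x)=\min_{z\in\mathcal Z_0(x)}f(z),\qquad \mathcal Z_\eta(x)=\{z\in\mathbb R^p:F_ix+G_iz\in(1-\eta)\mathcal K_i,\ i=1,\dots,q\}.\tag{5}$$

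The first $n_u$ coordinates of $z$ are written $z_{[0]}$.

**Lemma 1 (Reduction).** *There are constants $r,r_0,\epsilon_0>0$ and $\theta_1\in(0,1)$ such that every admissible problem has a program (5) and a matrix $K_0$ with the following properties.*

1. *The numbers $p,q$ and the norms of $H,F_i,G_i,K_0$ are $O(1)$. Each $\mathcal K_i$ is a C-set between $\mathcal B(r)$ and $\mathcal B(\bar\rho)$. It either equals $\mathcal B(r)$ or has dimension at most $\kappa+1$.*
2. *$\mathcal Z_{\theta_1}(x)\ne\emptyset$ for $x\in\mathcal X_{\rm inv}$, $0\in\mathcal Z_0(x)$ for $\|x\|\le3r_0$, and $\|z\|=O(1+\|x\|)$ on $\mathcal Z_0(x)$.*
3. *Let $x\in\mathcal X_{\rm inv}$, $z\in\mathcal Z_0(x)$ and $\epsilon=f(z)-f^*(x)\le\epsilon_0$. Then $u=K_0x+z_{[0]}$ begins a feasible sequence for (2) of cost $v(x)+\epsilon$, and $\|u-u_{\rm mpc}(x)\|_R^2\le\epsilon$.*

**Lemma 2 (Perturbation).** *There are constants $c_4,c_5>0$ with the following properties.*

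1. *If $z\in\mathcal Z_\eta(x)$, $0\le\eta\le1$ and $\|x'-x\|+\|z'-z\|\le c_4\eta$, then $z'\in\mathcal Z_{\eta/2}(x')$.*
2. *If $x\in\mathcal X_{\rm inv}$ and $\|x'-x\|\le c_4\theta_1$, then $f^*(x')-f^*(x)$ and $v(x')-v(x)$ are both at most $c_5\|x'-x\|$.*

*Proof.* See Appendix A.1 for both lemmas.

### B. Optimization with a bounded number of lookups

Let $t$ be a sufficiently large power of two. A *lookup circuit* is an acyclic Boolean circuit made of threshold gates, with arbitrary fan-in and real weights, and $O(1)$ lookups. A lookup maps a binary address to a record in a fixed table whose records have equal length.

The *memory* of the circuit is the number of bits in its largest table. Its *size* counts the input bits, the threshold gates and the output bits of the lookups. A lookup counts as one step toward the depth.

A real number is *explicit* if it is the value of a fixed real polynomial of degree $O(1)$ in $O(\log t)$ bits of the circuit. Bounded sums and products of explicit numbers are explicit. An explicit number has $(\log t)^{O(1)}\le t$ monomials, each of which is an AND gate. Hence it can be compared with any fixed affine function of the circuit's bits in depth two and size $O(t)$. A circuit with explicit inputs may depend on the polynomials that describe them.

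The next lemma gives a membership test whose accuracy adapts to a reference point $y$.

**Lemma 3 (Membership).** *Let $\mathcal K\subset\mathbb R^d$ be a C-set between $\mathcal B(r)$ and $\mathcal B(\bar\rho)$. Let $d\ge2$ and $\Lambda\ge1$ be constants, and let $t^{-O(1)}\le\eta\le1/2$. There is a lookup circuit of depth $O(1)$, size $O(mt^d)$ and memory $O((t/\eta)^{(d-1)/2})$ with the following property. Given an explicit $y\in(1-\eta)\mathcal K$ and $m$ explicit query points $y'$, it accepts or rejects each query so that:*

1. *$y'$ is accepted if $y'\in\mathcal K$ and $y\pm(y'-y)/\Lambda\in\mathcal K$;*
2. *every accepted $y'$ lies in $y+(1+1/t)(\mathcal K-y)$.*

*Proof.* See Appendix A.2.

One batch of such queries reduces the optimality gap in (5) by a factor of order $t$. Using $J$ batches gives the following result.

**Lemma 4 (Optimization).** *Let $\kappa\ge1$, let $J$ be a fixed positive integer, and put $\alpha=(p+1)^2+\kappa$ and $h=c_4\theta_1t^{-J}/4$. There is a lookup circuit of depth $O(1)$, size $O(t^\alpha)$ and memory $O(t^{J\kappa/2})$ that maps an explicit $\hat x$ to an explicit $\hat z$ with the following property. For every $x\in\mathcal X_{\rm inv}$ with $\|x-\hat x\|\le h$,*

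$$\hat z\in\mathcal Z_0(x),\qquad f(\hat z)\le f^*(x)+O(t^{-J}),\qquad \hat z=0\ \text{ if }\|x\|\le r_0 .\tag{6}$$

*The implied constants may depend on $J$.*

*Proof.* See Appendix A.3.

The exponent $\alpha$ does not depend on $J$. For large $J$, the table therefore dominates the cost of the circuit.

### C. Bounds on the width and depth

**Lemma 5 (Realization).** *Suppose that a lookup circuit of depth $O(1)$, size at most $S$ and memory at most $M$ maps an explicit $\hat x$ to an explicit $\hat z(\hat x)$, where $S\ge t$. Let $t^{-O(1)}\le h\le1$, let $N\ge4$ be a power of four, and let $L$ be a positive integer with*

$$N^2L^2\log_2N\ge M,\qquad \max\{N,L\}\ge S^2 .$$

*Then there is a ReLU network of width $O(N)$ and depth $O(L)$ whose value at each $x\in\mathcal B(\bar\rho)$ is a convex combination of values $\hat z(\hat x)$ with $\|\hat x-x\|\le h$.*

*Proof.* See Appendix A.4.

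Convex combinations preserve all three properties in (6). This leads to the main result.

**Theorem 1 (Network complexity and closed-loop guarantees).** *There are $C,\bar\delta>0$, depending only on $\mathcal D$, such that the following holds. Take any admissible problem, let $\kappa$ be given by (4), and let $0<\delta\le\bar\delta$. If positive integers $N,L$ satisfy*

$$N^2L^2\log_2(N+2)\ge\delta^{-\kappa},$$

*then some ReLU network of width at most $CN$ and depth at most $CL$ satisfies (3) on $\mathcal X_{\rm inv}$. Its closed loop from any $x_0\in\mathcal X_{\rm inv}$ obeys*

$$\|x_k\|^2\le\frac{c_2}{c_1}\Big(1-\frac{c_3}{2c_2}\Big)^k\|x_0\|^2 .$$

*If the problem is standard, then also*

$$\sum_{k=0}^\infty\ell(x_k,u_{\rm nn}(x_k))\le(1+\delta^2)\,v(x_0).\tag{7}$$

*Proof.* See Appendix A.5.

Theorem 1 compares with [1] as follows.

- Taking $N=1$ gives $O(\delta^{-\kappa/2})$ parameters, whereas (1) gives $O(\delta^{-n_x/2})$. For a standard long-horizon design with 12 states and 3 inputs, these orders are $\delta^{-1}$ and $\delta^{-6}$.
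- Taking $L=1$ shows that the exponent $\kappa$ is attained at bounded depth.
- The state converges to the origin, so the size does not depend on a target set and no external scaling is needed.

**Remark 1.** The theorem is an asymptotic existence result. Unlike the constants of [1], $C$ is not explicit. It is very large and depends on $n_x$ and on the margin $\theta$. As in [1], [6], the weights need high precision. For a fixed problem with few constraints, an exact representation or an unrolled solver may be much smaller.

## IV. Necessary Network Complexity for Problem 2

### A. Polytopes with independently adjustable projections

The lower bounds rest on the following fact. A vertex of a finely inscribed polytope can be moved by a fraction of the mesh size while remaining the projection of a given exterior point.

**Lemma 6.** *Let $\mathcal E$ be an ellipsoid with the origin in its interior, let $\tau\in(0,1)$, and let $\mathcal Y$ be a compact set disjoint from $\mathcal E$. Let $b\ne0$ be a vector that is not normal to $\partial\mathcal E$ at any point of $\Pi_{\mathcal E}(\mathcal Y)$. There are $c,h_0>0$, depending on these objects, with the following property.*

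*Suppose that $0<h\le h_0$ and that $y_1,\dots,y_m\in\mathcal Y$ have projections $p_j=\Pi_{\mathcal E}(y_j)$ at mutual distance at least $h$. Then every $I\subseteq\{1,\dots,m\}$ has a polytope $\mathcal C_I$ with $(1-\tau)\mathcal E\subseteq\mathcal C_I\subseteq\mathcal E$ such that $b^\top(\Pi_{\mathcal C_I}(y_j)-p_j)$ is at least $ch$ for $j\in I$ and is zero for $j\notin I$.*

*Proof.* See Appendix B.1.

### B. Lower bounds on the network complexity

We use $\mathcal C_I$ first as the input set and then as the terminal set.

**Theorem 2 (Necessary complexity).** *Let $(A,B)$ be stabilizable and $Q,R\succ0$. Let $P$ be the stabilizing solution of the algebraic Riccati equation and $K$ the LQR gain. Consider either of the following cases:*

- *(a) $n_p$ is arbitrary and $\kappa_*=\min\{\operatorname{rank}K,\,n_u-1\}\ge1$;*
- *(b) $(A,B)$ is controllable, $A$ is invertible, $n_p=n_x\ge2$ and $\kappa_*=n_x-1$.*

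*There are data $\mathcal D$ containing these matrices and a constant $c>0$, both independent of $n_p$ in case (a), with the following property. For each sufficiently small $\delta$ there is a finite family of admissible, standard, polytopic problems with horizon $n_p$, whose policies are $O(1)$-Lipschitz on $\mathcal X_{\rm inv}$, such that:*

1. *if each policy is approximated within $\delta$ on $\mathcal X_{\rm inv}$ by a network of width at most $N$ and depth at most $L$, then $N^2L^2\min\{N,\log(2NL)\}\ge c\,\delta^{-\kappa_*}$;*
2. *if each is so approximated by a network with at most $W$ nonzero parameters, then $W\ge c\,\delta^{-\kappa_*/2}$.*

*In case (a), both conclusions also hold if the accuracy requirement is replaced by $u_{\rm nn}(\mathcal X_{\rm inv})\subseteq\mathcal U$ together with (7) for all $x_0\in\mathcal X_{\rm inv}$.*

*Proof.* See Appendix B.2.

When $\kappa_*=\kappa$, the two theorems match up to constants in the number of parameters. They also match in width and depth if $N$ is bounded or $L\le N^{O(1)}$. For other shapes they differ by at most a logarithmic factor.

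If $A$ is invertible, then $\operatorname{rank}K=\operatorname{rank}B$. Hence $n_u-1$ is the exact worst-case long-horizon exponent for *every* such plant with $B$ of full column rank, given the weights and data of Theorem 2.

The table lists the optimal exponents for uniform error $\delta$, in the worst case over data of the given dimensions. It concerns polytopic problems with uniformly Lipschitz policies. The upper bounds in its last column are those of [1], [6].

| Problems | $n_u\le n_x$ | $n_u>n_x$ |
|---|---|---|
| All admissible | $n_x-1$ | $n_x$ |
| Standard, $n_p>T$ | $n_u-1$ | $n_x$ |

## V. Conclusion and Future Work

For fixed data, we have found the worst-case exponents governing the size of ReLU approximations of linear MPC policies, uniformly in the horizon and the number of constraints. When $n_u\le n_x$, the exponent is the dimension of the boundary of the largest constraint set that can be active. It is attained together with exact constraint satisfaction and exponential stability. It remains open whether the same exponents can be reached with moderate constants, and how such networks could be trained.

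## Appendix

### A. Proofs of the results in Section III

#### A.1. Proofs of Lemmas 1 and 2

*Truncation.* By detectability, $A+YQ^{1/2}$ is Schur stable for some $Y$. Write the dynamics as $x_{k+1}=(A+YQ^{1/2})x_k-YQ^{1/2}x_k+Bu_k$. Young's convolution inequality gives a constant $a_1$ such that every trajectory, of any length $n$, satisfies

$$\sum_{k\le n}\|x_k\|^2+\sum_{k<n}\|u_k\|^2\le a_1\Big(\|x_0\|^2+\sum_{k<n}\ell(x_k,u_k)\Big).\tag{8}$$

Let $\|x\|^2_{P_n}$ be the unconstrained optimal cost for horizon $n$. Stabilizability bounds $P_n$ uniformly in $n$. By (8), there is $a_2\ge1$ such that all states and inputs of an unconstrained optimal trajectory have norm at most $a_2\|x_0\|$. Put

$$r=\rho/a_2,\qquad T=\big\lceil16a_1a_2^2(1+c_2)\bar\rho^2/r^2\big\rceil .\tag{9}$$

From $\mathcal B(r)$, the unconstrained optimal trajectory of any length is feasible by (A1), and hence optimal.

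Suppose that $n_p>T$, and let $(x_k^*)$ be the optimal trajectory from $x\in\mathcal X_{\rm inv}$. By (8) and (A3), $\sum_k\|x_k^*\|^2\le a_1(1+c_2)\bar\rho^2$. Thus $\|x_k^*\|\le r/(4a_2)$ for some $k\le T$. The remaining trajectory is the unconstrained one, so $\|x_T^*\|\le r/4$.

Replace $(n_p,P,\mathcal X_f)$ by $(T,P_{n_p-T},\mathcal B(r))$. From any initial state, a feasible sequence of this truncated problem extends to a feasible sequence of (2) with the same cost. On $\mathcal X_{\rm inv}$, the optimal sequence of (2) restricts to a feasible truncated sequence with the same cost, so the optimal values agree there. If $n_p\le T$, we leave (2) unchanged.

*Margin.* By (A2), from each $x\in\mathcal X_{\rm inv}$ there is a trajectory that is feasible for (2) with all sets scaled by $1-\theta$. Give it weight $\mu=r/(4\bar\rho)$ and give the optimal trajectory weight $1-\mu$. The mixture satisfies the original constraints scaled by $1-\theta_1$, where $\theta_1=\mu\theta\le1/4$. In the truncated case it also has $\|x_T\|\le r/2$.

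*Change of variables.* Write the input sequence as $\mathbf Kx+z$, where $\mathbf Kx$ is the unconstrained minimizer, and let $K_0$ be the first block of $\mathbf K$. The cost becomes $\|x\|^2_{P_{n_p}}+z^\top Hz$ with $H\succeq I\otimes R$, and the constraints take the form (5). All matrices are bounded because at most $T$ steps remain.

Property 2 follows from the margin, the inclusions $\mathcal B(r)\subseteq\mathcal K_i$ and the input constraints. For the minimizer $z^*$ and any feasible $z$,

$$f(z)-f^*(x)\ge\|z-z^*\|_H^2 ,\tag{10}$$

which gives property 3. This proves Lemma 1 in the second case of (4).

*Removal of the state constraints.* Let the problem be standard with $n_p>T$. Then $v(x_k^*)$ is at most the cost of the remaining optimal trajectory, and hence at most $\gamma$. By (A2), $x_k^*\in(1-\theta)\mathcal X$, so $x_k^*+\mathcal B(\theta\rho)\subseteq\mathcal X$. Deleting the constraints $x_k\in\mathcal X$ therefore leaves the minimizer unchanged on $\mathcal X_{\rm inv}$.

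By (10), every $\epsilon_0$-optimal point of the smaller program satisfies the deleted constraints if $\epsilon_0$ is a small enough constant. Only $\mathcal U$ and $\mathcal B(r)$ remain, which proves Lemma 1.

*Proof of Lemma 2.* Part 1 follows from $(1-\eta)\mathcal K_i+\mathcal B(\eta r/2)\subseteq(1-\eta/2)\mathcal K_i$ and the bounds on $F_i,G_i$. We choose $c_4$ to work both before and after the deletion above.

For part 2, take $\bar z\in\mathcal Z_{\theta_1}(x)$ and $\mu'=\|x'-x\|/(c_4\theta_1)$. The point $(1-\mu')z^*+\mu'\bar z$ lies in $\mathcal Z_{\mu'\theta_1}(x)$, and hence in $\mathcal Z_0(x')$. Its objective value is at most $f^*(x)+O(\mu')$.

For the claim about $v$, apply this to the program before the deletion. For that program, $v(x')\le\|x'\|_{P_{n_p}}^2+f^*(x')$ everywhere, with equality on $\mathcal X_{\rm inv}$. ∎

#### A.2. Proof of Lemma 3

Let $\Phi$ be the barrier of $\mathcal K$ from Appendix C, with local norms $\|\cdot\|_y$ and properties (B1)–(B3). For interior points $y,y'$ and $0<\mu\le1$,

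$$y'\in\mu y+(1-\mu)\mathcal K\quad\Longrightarrow\quad\|\cdot\|_{y'}\le(3\nu/\mu)\|\cdot\|_y.\tag{11}$$

Indeed, $\|w\|_y\le1$ gives $y\pm w\in\mathcal K$ by (B1). Then $y'\pm\mu w\in\mathcal K$, and (B3) applies.

*Step 1: A small net.* Let $E_a=\{y:\|y-a\|_a\le0.1\}$. Choose a maximal set $\mathcal N\subseteq(1-\eta)\mathcal K$ that contains $0$ and whose ellipsoids $E_a$ are pairwise disjoint. For every $y\in(1-\eta)\mathcal K$, the ellipsoid $E_y$ meets $E_a$ for some $a\in\mathcal N$. Two applications of (B1) then give $\|y-a\|_a\le0.1(1+0.9^{-2})<1/4$.

We claim that

$$|\mathcal N|=O(\eta^{-(d-1)/2}).\tag{12}$$

This is a barrier version of the packing bounds in [9], [11]. Consider the shell $\Sigma=(1-\Delta)\mathcal K\setminus(1-2\Delta)\mathcal K$ with $0<\Delta\le1/2$. Its volume is $O(\Delta)$. For $y\in\Sigma$ we have $y+\mathcal B(r\Delta)\subseteq\mathcal K$, so (B2) gives $\|\nabla\Phi(y)\|\le\nu/(r\Delta)$. Since $\nabla\Phi$ is injective, the Cauchy–Schwarz inequality and a change of variables yield

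$$\int_\Sigma\sqrt{\det\nabla^2\Phi}\le\sqrt{\operatorname{vol}(\Sigma)\operatorname{vol}(\nabla\Phi(\Sigma))}=O(\Delta^{-(d-1)/2}).$$

By (B1), each $E_a$ lies in $(1-0.9\eta)\mathcal K$, and the integral of $\sqrt{\det\nabla^2\Phi}$ over it is at least a positive constant. Summing over dyadic $\Delta\in[\eta/4,1/2]$ proves (12).

*Step 2: Charts.* For $a\in\mathcal N$, (B1) and (B3) give $\|w\|/\bar\rho\le\|w\|_a\le3\nu\|w\|/(r\eta)$. Round $\nabla^2\Phi(a)^{1/2}$, and then the offset, to a fixed dyadic precision. This gives an affine map $\chi_a$ with linear part $X_a$, described by $O(\log t)$ bits, such that

$$0.99\|w\|_a\le\|X_aw\|\le1.01\|w\|_a,\qquad\|\chi_a(a)\|\le0.01 .$$

Say that $a$ *serves* $y$ if $\|\chi_a(y)\|\le1/3$. By Step 1, every point of $(1-\eta)\mathcal K$ is served, and $0$ serves itself. If $a$ serves $y$, then $\|y-a\|_a<1/2$, so the norms at $a$ and $y$ agree within a factor of two.

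*Step 3: Finding a chart.* Put $s=t^{1/(3d)}\ge2$, and let $n=O(1)$ be least with $s^{-n}\le\eta$. For $y\in(1-\eta)\mathcal K$, define $y_j=(1-s^{-j})y$ for $0\le j\le n$, and $y_{n+1}=y$. For $j\le n$,

$$y_{j+1}\in\tfrac1sy_j+(1-\tfrac1s)\mathcal K,\qquad y_j\pm\tfrac r{\bar\rho}(y_{j+1}-y_j)\in\mathcal K .\tag{13}$$

For $j<n$, the first inclusion holds because $y_{j+1}=y_j/s+(1-1/s)y$. For $j=n$, use $y=\frac12y_n+\frac12(1+s^{-n})y$, together with $(1+s^{-n})y\in\mathcal K$ and $s\ge2$. The second inclusion holds because both points have the form $\mu y$ with $-r/\bar\rho\le\mu\le1$.

The second inclusion also gives $y_j\in\mu y_{j+1}+(1-\mu)\mathcal K$ with $\mu=r/(r+\bar\rho)$. Hence (B3), (11) and (13) imply

$$\|y_{j+1}-y_j\|_{y_j}=O(1),\qquad\|\cdot\|_{y_j}\le O(1)\|\cdot\|_{y_{j+1}},\qquad\|\cdot\|_{y_{j+1}}\le O(s)\|\cdot\|_{y_j}.$$

Call $a'$ a *successor* of $a$ if, for some $y$ and $j$, $a$ serves $y_j$ and $a'$ serves $y_{j+1}$. Then $\|a'-a\|_a=O(1)$ and $\|\cdot\|_{a'}\le O(s)\|\cdot\|_a$. The disjoint ellipsoids $E_{a'}$ thus contain $\|\cdot\|_a$-balls of radius of order $1/s$, centered within distance $O(1)$ of $a$. Comparing volumes shows that $a$ has $O(s^d)$ successors.

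The record of $a$ lists $\chi_a$ and the addresses and charts of its successors. The lists are padded to equal length with the entry of $0$. This takes $O(t^{1/3}\log t)$ bits.

The circuit starts at $a=0$. For $j=0,\dots,n$, it reads the current record, tests in parallel which listed points serve $y_{j+1}$, and selects the first. Each test is the sign of an explicit number. After $O(1)$ lookups, the circuit holds the record of a point $a$ that serves $y$.

*Step 4: A local description.* Let $\varrho=\lceil7\nu\Lambda\rceil$ and $\mathcal C=\chi_a(\mathcal K)\cap\mathcal B(\varrho)$. Following Dudley [7], we describe $\mathcal C$ from an enclosing surface. Choose $\zeta=\Theta(t^{-1/2})$ such that $1/\zeta$ is an integer and $(d+1)\zeta^2\le1/(3t)$. Let $\Omega$ consist of the points of $\zeta\mathbb Z^d$ on the boundary of $[-\varrho-1,\varrho+1]^d$, and put

$$\psi(\omega)=\operatorname{dist}(\omega,\mathcal C)^2,\qquad\hat\psi(\omega)=\zeta^2\lfloor\psi(\omega)/\zeta^2\rfloor .$$

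The function $\psi$ is convex, and $\psi-\|\cdot\|^2$ is concave because it is a minimum of affine functions. The second differences of $\psi$ along a grid line therefore lie in $[0,2\zeta^2]$. Those of $\hat\psi/\zeta^2$ lie in $\{-1,\dots,3\}$.

Cover $\Omega$ by $O(\zeta^{-(d-2)})$ grid lines in the facets of the cube. For each line, store two initial values and all second differences. This adds $O(t^{(d-1)/2})$ bits to the record of $a$, and each $\hat\psi(\omega)$ is a fixed affine function of these bits.

The circuit accepts $y'$ exactly when $\xi=\chi_a(y')$ satisfies

$$\|\xi\|\le\varrho\qquad\text{and}\qquad\|\xi-\omega\|^2\ge\hat\psi(\omega)\ \text{ for all }\omega\in\Omega .$$

*Step 5: Correctness and cost.* Under the hypothesis of part 1, (B3) gives $\|y'-y\|_y\le3\nu\Lambda$. Hence $\|\xi\|\le1/3+6.06\nu\Lambda\le\varrho$. So $\xi\in\mathcal C$, and $y'$ is accepted.

Conversely, let $y'$ be accepted and suppose that $\tau=\operatorname{dist}(\xi,\mathcal C)>0$. Let $e$ be the unit vector from $\Pi_{\mathcal C}(\xi)$ to $\xi$. The ray from $\xi$ in direction $e$ leaves the cube after distance at least one. Choose $\omega\in\Omega$ within $\sqrt d\,\zeta$ of the exit point, and put $\beta=e^\top(\omega-\xi)\ge1/2$. Then $\|\omega-\xi\|^2\le\beta^2+d\zeta^2$. The supporting hyperplane at $\Pi_{\mathcal C}(\xi)$ gives $\psi(\omega)\ge(\beta+\tau)^2\ge\beta^2+\tau$. Acceptance therefore forces $\tau\le(d+1)\zeta^2\le1/(3t)$.

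Thus, whether or not $\tau=0$, some $y''\in\mathcal K$ has $\|y'-y''\|_y\le2/(0.99\cdot3t)<1/t$. By (B1),

$$y'\in\mathcal K+(\mathcal K-y)/t=y+(1+1/t)(\mathcal K-y).$$

Each record has $O(t^{(d-1)/2})$ bits, so (12) gives the memory bound. There are $O(mt^{(d-1)/2})$ tests, each of size $O(t)$, which gives the size bound. ∎

#### A.3. Proof of Lemma 4

Assume that $\hat x$ is within $h$ of some $x\in\mathcal X_{\rm inv}$. Let $z^*$ be the minimizer of (5) at $\hat x$, and write $f^*=f^*(\hat x)$ and $\Box=[-1,1]^p$. We construct invertible affine maps $\phi_0,\dots,\phi_J$ with explicit coefficients such that:

- **(I1)** $\phi_j(\Box)\subseteq\mathcal Z_0(\hat x)$, and $f\le f^*+g_j$ on $\phi_j(\Box)$, where $g_j=g_0(5/t)^j$;
- **(I2)** $z^*\in\phi_j(\Lambda_j\Box)$, where $\Lambda_j=\Lambda_0(28p^3)^j$;
- **(I3)** $\phi_j(0)\in\mathcal Z_{\eta_j}(\hat x)$, where $\eta_j=\theta_1t^{-j}/2$.

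*Initialization.* Fix a $(c_4\theta_1/4)$-net $\{\xi_l\}\subseteq\mathcal X_{\rm inv}$ of cardinality $O(1)$, and points $z_l\in\mathcal Z_{\theta_1}(\xi_l)$. Select the first $l$ with $\|\hat x-\xi_l\|\le c_4\theta_1/2$, and set $\phi_0(w)=z_l+c_4\theta_1w/(2\sqrt p)$. Lemma 2 gives $\phi_0(\Box)\subseteq\mathcal Z_{\theta_1/2}(\hat x)$. Since $\mathcal Z_0(\hat x)$ is uniformly bounded, (I1)–(I3) hold with constants $g_0$ and $\Lambda_0\ge1$.

*One round.* Drop the index $j$ and use the coordinates $w=\phi^{-1}(z)$. Denote the feasible set, objective and minimizer in these coordinates by $\mathcal Z$, $f$ and $w^*$.

Test every point $w$ of the grid $t^{-1}\mathbb Z^p\cap\Lambda\Box$ against every constraint. Balls and intervals are tested exactly. For the other sets, use Lemma 3 with $y=F_i\hat x+G_i\phi(0)$ and $y'=F_i\hat x+G_i\phi(w)$, as (I3) permits. Let $\mathcal A$ be the set of grid points that pass all tests.

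Since $\pm w/\Lambda\in\Box\subseteq\mathcal Z$, all feasible grid points belong to $\mathcal A$. Moreover, $\mathcal A\subseteq(1+1/t)\mathcal Z$. For $w\in\mathcal A$, convexity gives

$$f^*\le f\Big(\frac{tw}{t+1}\Big)\le\frac{tf(w)+f^*+g}{t+1},$$

so $f(w)\ge f^*-g/t$.

The cube $\Box^*=(1-1/t)w^*+\Box/t$ lies in $\mathcal Z\cap\Lambda\Box$, and $f\le f^*+g/t$ on it. Its side is $2/t$, so it contains a grid point $w^\circ$ together with all $w^\circ+e_i/t$, where $e_i$ are the coordinate vectors. Define

$$\mathcal S=\{w\in\mathcal A:f(w)\le\min_{\mathcal A}f+2g/t\}.$$

This set contains those $p+1$ points, and $f\le f^*+3g/t$ on it.

Choose a simplex of maximal volume with vertices $w_0,\dots,w_p\in\mathcal S$, and let $\bar w$ be its centroid. Put $\phi_{j+1}=\phi_j\circ\pi$, where

$$\pi(\xi)=\Big(1-\frac2t\Big)\Big(\bar w+\frac1{p(p+1)}\sum_{i=1}^p\xi_i(w_i-w_0)\Big).$$

For $\xi\in\Box$, the second factor lies in the simplex. Hence $\pi(\Box)\subseteq(1-2/t)(1+1/t)\mathcal Z\subseteq(1-1/t)\mathcal Z$. Convexity and $f(0)\le f^*+g$ give $f\le f^*+5g/t$ on $\pi(\Box)$. This proves (I1). It also shows that $\phi_{j+1}(0)\in\frac1t\phi_j(0)+(1-\frac1t)\mathcal Z_0(\hat x)$, which proves (I3).

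For (I2), let $\lambda_0,\dots,\lambda_p$ be the barycentric coordinates of the simplex. Maximality of its volume gives $|\lambda_i|\le1$ on $\mathcal S$. Evaluating at $w^\circ$ and at the points $w^\circ+e_l/t$ gives

$$|\lambda_i(w)|\le1+2tp\|w-w^\circ\|_\infty\qquad(w\in\mathbb R^p).$$

For $t\ge4$, the point $\tilde w=w^*/(1-2/t)$ satisfies $\|\tilde w-w^\circ\|_\infty\le6\Lambda/t$. Now $w^*=\pi(\xi)$ with $\xi_i=p(p+1)\big(\lambda_i(\tilde w)-\frac1{p+1}\big)$. Therefore $|\xi_i|\le p(p+1)(2+12p\Lambda)\le28p^3\Lambda$, which proves (I2).

*Cost.* The membership tests have size $O(t^{p+\kappa+1})$. Since $j\le J-1$, their memory is $O((t/\eta_j)^{\kappa/2})=O(t^{J\kappa/2})$. Pairwise comparisons of objective values determine $\mathcal S$ in size $O(t^{2p+1})$.

The $O(t^{p(p+1)})$ grid simplices can be sorted by volume in advance. In constant depth, the circuit selects the first one with all vertices in $\mathcal S$ and outputs the $O(\log t)$ bits of its vertices. The coefficients of $\phi_{j+1}$ are then explicit. The $J$ rounds have total depth $O(1)$ and size $O(t^\alpha)$.

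*Output.* Return $\hat z=0$ if $\|\hat x\|\le2r_0$, and $\hat z=\phi_J(0)$ otherwise. We may assume that $h\le r_0$. In the first case $\|x\|\le3r_0$, so $0$ is optimal at $x$. This case occurs whenever $\|x\|\le r_0$.

In the second case, $h\le c_4\eta_J$. Lemma 2 gives $\hat z\in\mathcal Z_0(x)$ and $f(\hat z)\le f^*(x)+c_5h+g_J$. ∎

#### A.4. Proof of Lemma 5

We call the case $N\ge S^2$ *wide*. Otherwise $L\ge S^2$, and we call the case *deep*. Recall that a continuous univariate piecewise linear function with $m$ pieces is computed by one hidden layer of $O(m)$ neurons.

*Threshold gates.* A weighted sum of bits takes finitely many values, so two ReLUs compute a threshold gate exactly. In the wide case, we keep each bit in its own neuron. The gates then need width $O(S)$ and depth $O(1)$.

In the deep case, we keep the bits in one register $\sum_ib_i2^{-i}$. On the finitely many register values, the leading bit and the remainder are computed by $O(1)$ neurons. Scanning a copy of the register evaluates any weighted sum of the bits in constant width and depth $O(S)$. All gates together need depth $O(S^2)=O(L)$.

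*Lookups.* Regard a record as $m_1$ words of $m_2$ bits. In the wide case, $m_2=1$ and $m_1\le\sqrt N$ is the record length rounded up to a power of two. In the deep case, $m_1=1$ and $m_2\le L$.

Put $\beta=\frac12\log_2N$, and let $g$ be the power of two with $L\beta\le gm_2<2L\beta$. Split the records into consecutive groups of $g$. By the memory bound, there are at most $4N^2L/m_1$ groups. For each group and each of the $m_1$ word positions, concatenate the $g$ words into a binary fraction in $[0,1)$.

The address bits split into a position $o<g$ within the group and a group index $(i,j,l)$, where $i<N$, $j<N/m_1$ and $l<4L$. Each of these four integers is linear in the address bits.

Use one stage of constant depth for each $l'<4L$. The stage forms the indicator vector of $i$ with $O(N)$ neurons. For each $j'$ and each word position, the fraction $w$ stored for group $(i,j',l')$ is a linear function of that vector. Add

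$$(w-|j-j'|-|l-l'|)_+$$

to the accumulator for that word position. This takes $O(N)$ neurons per stage. After all stages, the $m_1$ accumulators hold exactly the fractions of the addressed group.

Next we discard their first $om_2<2L\beta$ bits. Initialize a counter at $c=om_2$. In each of $2L$ stages, put $n=\min\{c,\beta\}$ and update

$$w\leftarrow\sum_{n'=0}^{\beta}\big(\operatorname{frac}(2^{n'}w)-|n-n'|\big)_+,\qquad c\leftarrow c-n .$$

On the finitely many possible fractions, $\operatorname{frac}(2^{n'}\cdot)$ agrees with a continuous piecewise linear function with $O(2^{n'})$ pieces. A stage therefore has width $O(m_12^\beta)=O(N)$. Finally, read the $m_2\le L$ leading bits of each accumulator. The whole lookup has width $O(N)$ and depth $O(L)$.

*Real inputs.* Put $h'=h/\sqrt{n_x}$ and $\sigma=1/(4(n_x+1))$. Run one copy of the circuit for each $a=0,\dots,n_x$, with

$$\xi_i^a=\frac{x_i+\bar\rho}{h'}+\frac a{n_x+1},\qquad \hat x_i^a=h'\Big(\lfloor\xi_i^a\rfloor-\frac a{n_x+1}\Big)-\bar\rho .$$

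Then $\|\hat x^a-x\|\le h$, and $\hat x^a$ is explicit in the $O(\log t)$ bits of the integers $\lfloor\xi_i^a\rfloor$.

Extract their digits from the most significant down, in base $\tau=t$ in the wide case and $\tau=2$ in the deep case. Use staircase functions whose ramps have width $\sigma$, and convert each digit to bits. The result is exact whenever $\operatorname{dist}(\xi_i^a,\mathbb Z)>\sigma$. This distance is itself computed exactly for every $x\in\mathcal B(\bar\rho)$, by iterating

$$\operatorname{dist}(\xi,\tau^{j-1}\mathbb Z)=\operatorname{dist}\big(\operatorname{dist}(\xi,\tau^j\mathbb Z),\tau^{j-1}\mathbb Z\big).$$

These operations need width $O(t)$ and depth $O(1)$ in the wide case. They need constant width and depth $O(\log t)$ in the deep case.

With an empty maximum equal to zero, define

$$\mu_a=\min\Big\{1,\big(\min_i\operatorname{dist}(\xi_i^a,\mathbb Z)/\sigma-1\big)_+\Big\},\qquad\lambda_a=\max_{a'\le a}\mu_{a'}-\max_{a'<a}\mu_{a'} .$$

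For each coordinate $i$, at most one shift $a$ has $\operatorname{dist}(\xi_i^a,\mathbb Z)<2\sigma$. Some $\mu_a$ therefore equals one. Hence the $\lambda_a$ are nonnegative and sum to one. If $\lambda_a>0$, then $\mu_a>0$, so copy $a$ runs correctly.

Write its explicit output as $\sum_jb_j\mathbf c_j$, where the $\mathbf c_j$ are fixed vectors and the $b_j$ are the at most $t$ monomials. The network computes

$$\sum_j\min\{\lambda_a,(b_j)_+\}\,\mathbf c_j ,$$

in parallel in the wide case and by a scan in the deep case. This equals $\lambda_a\hat z(\hat x^a)$ if $\lambda_a>0$. It equals zero if $\lambda_a=0$, whatever that copy has computed. Summing over $a$ proves the lemma. ∎

#### A.5. Proof of Theorem 1

*Construction for $\kappa\ge1$.* Fix $J=21\alpha$. Let $t$ be the least power of two with $t^J\ge C_1\delta^{-2}$, where the constant $C_1\ge1$ is chosen below. A small $\bar\delta\le1$ ensures that $t$ is large.

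The circuit of Lemma 4 has a size bound $S=\Theta(t^\alpha)$ and a memory bound $M$ with $t^{J\kappa/2}\le M=O(\delta^{-\kappa})$. Enlarge $N$ by at most a constant factor to a power of four with $N^2L^2\log_2N\ge M$. Then

$$\max\{N,L\}\ge M^{1/5}\ge t^{2.1\alpha}\ge S^2 .$$

Lemma 5 gives a network $z(x)$ of width $O(N)$ and depth $O(L)$. By convexity, it satisfies (6) on $\mathcal X_{\rm inv}$. Carry $x$ through the layers with $2n_x$ further neurons and set

$$u_{\rm nn}(x)=K_0x+z_{[0]}(x).$$

The excess cost $\epsilon(x)=f(z(x))-f^*(x)$ is $O(\delta^2/C_1)$ and vanishes for $\|x\|\le r_0$. We can therefore choose $C_1$ so that

$$\epsilon(x)\le\min\{\epsilon_0,\lambda_{\min}(R),c_3/2\}\,\delta^2\min\{1,\|x\|^2\}.\tag{14}$$

*Construction for $\kappa=0$.* All sets in (5) are intervals, except possibly the ball introduced by truncation. That ball is inactive at the optimum for $x\in\mathcal X_{\rm inv}$ and can be deleted. What remains is a strictly convex parametric quadratic program with $O(1)$ constraints. Its solution is continuous and piecewise affine, with $O(1)$ pieces on a convex domain [2]. Each component is a maximum of minima of its affine pieces [21]. A network of size $O(1)$ thus represents it exactly, and $\epsilon(x)=0$.

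*Closed loop.* Lemma 1 and (14) give the first two statements in (3), and $u_{\rm nn}(x)=u_{\rm mpc}(x)$ for $x\in\mathcal X_{\rm inv}$ with $\|x\|\le r_0$. Require $\|B\|\bar\delta\le\min\{c_4\theta_1,\,c_3r_0^2/(2c_5)\}$, and write $x^+=Ax+Bu_{\rm nn}(x)$. For $\|x\|>r_0$, apply Lemma 2 at $Ax+Bu_{\rm mpc}(x)\in\mathcal X_{\rm inv}$ to obtain

$$v(x^+)\le v(x)-c_3\|x\|^2+c_5\|B\|\delta\le v(x)-\tfrac{c_3}2\|x\|^2 .$$

For $\|x\|\le r_0$, the last bound follows directly from (A3). Hence $\mathcal X_{\rm inv}$ is invariant and $v(x^+)\le(1-c_3/(2c_2))v(x)$. This gives the stated decay. Summing the decrease also gives $\frac{c_3}2\sum_k\|x_k\|^2\le v(x_0)$.

If the problem is standard, $v(x^+)$ is at most the cost of the tail of the feasible sequence from Lemma 1. Therefore

$$\ell(x,u_{\rm nn}(x))+v(x^+)\le v(x)+\epsilon(x).$$

Summing along the trajectory and using (14) proves (7). ∎

### B. Proofs of the results in Section IV

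#### B.1. Proof of Lemma 6

The outer unit normal $n(\cdot)$ of $\partial\mathcal E$ is Lipschitz. There is also $c'>0$ such that

$$n(q)^\top(q'-q)\le-c'\|q'-q\|^2\qquad(q,q'\in\partial\mathcal E).$$

We have $y_j=p_j+s_jn(p_j)$, where $s_j$ is bounded above and away from zero.

Extend $\{p_j\}$ to a maximal $h$-separated subset of $\partial\mathcal E$, and fix a small $\mu\le1/4$. For each $j\in I$, move $p_j$ through arc length $\mu h$ along the gradient flow of $q\mapsto b^\top q$ on $\partial\mathcal E$. The tangential component of $b$ is bounded below near $\Pi_{\mathcal E}(\mathcal Y)$. For small $h$, the move therefore increases $b^\top q$ by at least a constant times $\mu h$.

Let $\mathcal C_I$ be the convex hull of the resulting points. They are $h/2$-separated, and every point of $\partial\mathcal E$ is within $2h$ of one of them. Thus $\mathcal E\subseteq\mathcal C_I+\mathcal B(2h)\subseteq\mathcal C_I+\tau\mathcal E$ for small $h$. Comparing support functions gives $(1-\tau)\mathcal E\subseteq\mathcal C_I$.

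Let $q$ be the vertex that comes from $p_j$, whether moved or not. Then $y_j-q=s_jn(q)+O(\mu h)$. For every other vertex $q'$,

$$(y_j-q)^\top(q'-q)\le\|q'-q\|\big(-c's_jh/2+O(\mu h)\big)\le0$$

if $\mu$ is a small enough constant. Hence $\Pi_{\mathcal C_I}(y_j)=q$. ∎

#### B.2. Proof of Theorem 2

Fixed linear changes of coordinates affect only the constants. We may therefore assume that $R+B^\top PB=I$. The Riccati equation then gives

$$\ell(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|^2 .\tag{15}$$

The cost in (2) thus equals $\|x\|_P^2+\sum_k\|u_k-Kx_k\|^2$. Let $A_K=A+BK$ and $\mathcal P=\{x:\|x\|_P\le1\}$. Since $Q\succ0$, we have $A_K\mathcal P\subseteq\lambda\mathcal P$ for some $\lambda\in(0,1)$. Every standard problem with these matrices satisfies the lower bound and the decrease in (A3), with $c_1=\lambda_{\min}(P)$ and $c_3=\lambda_{\min}(Q)$.

*Case (a): The problems.* Let $a=\max_{x\in\mathcal P}\|Kx\|>0$, attained at $x^\circ$. Put $o=0$ if $K$ is onto. Otherwise let $o$ be a unit vector orthogonal to the range of $K$. Let $\mathcal E=o+\mathcal B(\sqrt{a^2+\|o\|^2})$. This ball contains $K\mathcal P$ and has the origin in its interior.

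For a small constant $\tau$, fix polytopes $\mathcal X$ and $\mathcal X_f$ with $\mathcal X\supseteq2\mathcal P$ and $(1-2\tau)\mathcal P\subseteq\mathcal X_f\subseteq(1-\tau)\mathcal P$. Let $\mathcal U$ be any polytope between $(1-\tau)\mathcal E$ and $\mathcal E$. The feedback $u=Kx$ shows that the problem is standard.

For $x\in(1+2\tau)\mathcal P$, we have $\operatorname{dist}(Kx,\mathcal U)\le3\tau a$. The input $\Pi_{\mathcal U}(Kx)$ therefore leads to a state with $P$-norm at most $\lambda(1+2\tau)+O(\tau)\le1-2\tau$. From there, LQR is feasible. By (15), for every horizon and all such $x$,

$$u_{\rm mpc}(x)=\Pi_{\mathcal U}(Kx),\qquad v(x)=\|x\|_P^2+\operatorname{dist}(Kx,\mathcal U)^2 .$$

Take $\gamma=(1+1.5\tau)^2$. For small $\tau$, this gives $(1+\tau)\mathcal P\subseteq\mathcal X_{\rm inv}\subseteq(1+1.5\tau)\mathcal P$. Since $\mathcal F\supseteq(1+2\tau)\mathcal P$, conditions (A1)–(A3) hold with data independent of $\mathcal U$ and $n_p$. The policies are $\|K\|$-Lipschitz on $\mathcal X_{\rm inv}$.

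*Case (a): The test points.* The point $y^\circ=(1+\tau/2)Kx^\circ$ lies outside $\mathcal E$. The differential of $\Pi_{\mathcal E}$ at $y^\circ$ has kernel spanned by $y^\circ-o$. This vector lies in the range of $K$ exactly when $K$ is onto. Hence the differential has rank $\kappa_*$ on that range.

Choose $b\neq0$ tangent to $\partial\mathcal E$ at $\Pi_{\mathcal E}(y^\circ)$. Let $\mathcal Y\subseteq(1+\tau)K\mathcal P$ be a small compact neighborhood of $y^\circ$ in the range of $K$. By the rank condition, for small $h$ it contains $m=\Omega(h^{-\kappa_*})$ points $y_j=Kx_j$, with $x_j\in(1+\tau)\mathcal P$, whose projections are $h$-separated. Apply Lemma 6 and take $\mathcal U=\mathcal C_I$.

*Case (b).* The matrix $A_K=(I+BR^{-1}B^\top P)^{-1}A$ is invertible. The matrix $\Gamma=[A_K^{n_p-1}B,\dots,B]$ has full row rank, so we may choose state coordinates with $\Gamma\Gamma^\top=I$. Let $\mathcal X_f$ be any polytope between $\lambda\mathcal P$ and $\mathcal P$, and write $y=A_K^{n_p}x$.

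The terminal state is $y+\Gamma e$, where $e$ stacks the deviations $u_k-Kx_k$. With only the terminal constraint present, (15) gives $e=\Gamma^\top(\Pi_{\mathcal X_f}(y)-y)$. Hence

$$u_{\rm mpc}(x)=Kx+(A_K^{n_p-1}B)^\top(\Pi_{\mathcal X_f}(y)-y),\qquad v(x)\le\|x\|_P^2+\|y\|^2 .\tag{16}$$

Let $b$ be a nonzero column of $A_K^{n_p-1}B$. Since $n_x\ge2$, there is a small closed ball $\mathcal Y$ that satisfies the hypotheses of Lemma 6 with $\mathcal E=\mathcal P$ and $\tau=1-\lambda$. Choose $\gamma$ to exceed the bound on $v$ in (16) throughout $A_K^{-n_p}\mathcal Y$.

The trajectories above, started in $2\sqrt\gamma\,\mathcal P$, are bounded uniformly in $\mathcal X_f$. Fix polytopic C-sets $\mathcal X\supseteq\mathcal P$ and $\mathcal U\supseteq K\mathcal P$ that contain all their states and inputs. Then (16) holds for the full problem on $2\sqrt\gamma\,\mathcal P$, while $\mathcal X_{\rm inv}\subseteq\sqrt\gamma\,\mathcal P$. The problems are standard and admissible for common data with $\theta=1/2$, and their policies are uniformly Lipschitz on $\mathcal X_{\rm inv}$.

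The set $\Pi_{\mathcal P}(\mathcal Y)$ contains an open piece of $\partial\mathcal P$. So $\mathcal Y$ contains $m=\Omega(h^{-(n_x-1)})$ points $y_j=A_K^{n_p}x_j$ with $h$-separated projections. Apply Lemma 6 and take $\mathcal X_f=\mathcal C_I$.

*Counting.* In both cases, the points $x_j$ lie in $\mathcal X_{\rm inv}$ for all $2^m$ problems. A fixed linear functional of $u_{\rm mpc}(x_j)$ equals a fixed value when $j\notin I$, and exceeds it by $\Omega(h)$ when $j\in I$. Take $h$ to be a large constant multiple of $\delta$. The same functional of the approximating networks then pseudo-shatters $m=\Omega(\delta^{-\kappa_*})$ points.

All networks of width at most $N$ and depth at most $L$ embed in one architecture with $O(N^2L)$ parameters and $O(NL)$ units. The bounds in Appendix C give conclusion 1.

A network with at most $W$ nonzero parameters, after its unused neurons are removed, belongs to one of $2^{O(W\log(W+1))}$ architectures with $O(W)$ parameters and units. Each has pseudodimension at most some $D=\Theta(W^2)$. If $m\ge D$, Sauer's lemma gives

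$$2^m\le2^{O(W\log(W+1))}(\mathrm em/D)^D .$$

Hence $m=O(W^2)$, which is conclusion 2.

*The cost requirement in case (a).* Let $u=u_{\rm nn}(x)\in\mathcal U$. The closed-loop cost from $x$ is at least $\ell(x,u)+\|Ax+Bu\|_P^2$. By (15) and the projection inequality, this is at least $v(x)+\|u-u_{\rm mpc}(x)\|^2$. Thus (7) implies uniform error at most $\delta\sqrt\gamma$, and the same counting applies. ∎

### C. Results used from the literature

**Self-concordant barriers** [19], [20, Ch. 4]. Every convex body $\mathcal K\subset\mathbb R^d$ has a self-concordant barrier $\Phi$ on its interior, with positive definite Hessian and parameter $1\le\nu=O(d)$. Write $\|w\|_y^2=w^\top\nabla^2\Phi(y)w$. For interior $y$, the following hold.

- **(B1)** If $\|w\|_y\le1$, then $y+w\in\mathcal K$. If $\tau=\|y'-y\|_y<1$, then $(1-\tau)\|\cdot\|_y\le\|\cdot\|_{y'}\le(1-\tau)^{-1}\|\cdot\|_y$.
- **(B2)** $\nabla\Phi(y)^\top(y'-y)\le\nu$ for all $y'\in\mathcal K$.
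- **(B3)** If $y+w\in\mathcal K$ and $\nabla\Phi(y)^\top w\ge0$, then $\|w\|_y\le\nu+2\sqrt\nu$. In particular, $y\pm w\in\mathcal K$ implies $\|w\|_y\le3\nu$.

**Pseudodimension** [12]. A ReLU architecture with $W$ parameters, $U$ units and $L$ layers has pseudodimension $O(WL\log W)$ and also $O(WU)$.

## References

[1] X. Li and K. You, "ReLU networks for model predictive control: Network complexity and performance guarantees," arXiv:2601.16764, 2026.

[2] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, 2002.

[3] B. Karg and S. Lucia, "Efficient representation and approximation of model predictive control laws via deep learning," *IEEE Trans. Cybern.*, vol. 50, 2020.

[4] D. Lupu and I. Necoara, "Exact representation and efficient approximations of linear model predictive control laws via HardTanh type deep neural networks," arXiv:2401.05076, 2024.

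[5] F. Fabiani and P. J. Goulart, "Reliably-stabilizing piecewise-affine neural network controllers," arXiv:2111.07183, 2021.

[6] Z. Shen, H. Yang, and S. Zhang, "Optimal approximation rate of ReLU networks in terms of width and depth," *J. Math. Pures Appl.*, vol. 157, 2022.

[7] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[8] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, 1976.

[9] S. Arya, G. D. da Fonseca, and D. M. Mount, "Optimal approximate polytope membership," arXiv:1612.01696, 2016.

[10] S. Arya, G. D. da Fonseca, and D. M. Mount, "Near-optimal ε-kernel construction and related problems," arXiv:1703.10868, 2017.

[11] A. Abdelkader and D. M. Mount, "Convex approximation and the Hilbert geometry," arXiv:2607.28885, 2026.

[12] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Mach. Learn. Res.*, vol. 20, 2019.

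[13] D. Yarotsky, "Optimal approximation of continuous functions by very deep ReLU networks," in *Proc. COLT*, 2018.

[14] G. Vardi, G. Yehudai, and O. Shamir, "Width is less important than depth in ReLU neural networks," arXiv:2202.03841, 2022.

[15] P. Kolman, M. Koreček, and H. R. Tiwary, "Virtual extended formulations from efficient optimization," arXiv:2612.21167, 2026.

[16] P. O. M. Scokaert and J. B. Rawlings, "Constrained linear quadratic regulation," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[17] C. N. Jones and M. Morari, "Polytopic approximation of explicit model predictive controllers," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[18] H. W. Lenstra, Jr., "Integer programming with a fixed number of variables," *Math. Oper. Res.*, vol. 8, 1983.

[19] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

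[21] S. Ovchinnikov, "Max-min representation of piecewise linear functions," *Beitr. Algebra Geom.*, vol. 43, 2002.
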